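# Folding Mixed-Integer Linear Programs without Integral Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Hulst showed that symmetric integer variables of a mixed-integer linear program can be folded if the integrality of their sums already determines the mixed-integer hull, and verified this condition by total unimodularity. We give an exact folding that needs no such condition and accepts any group $G$ of reflection symmetries. Let $\nu$ be the logarithm of the number of orbits of $G$ on the subsets of the integer variables. In polynomial time we fold the program to one with $O(\nu\log\nu\,(\log\log\nu)^2)$ integer variables, from which solutions are recovered by copying values. If the integer variables are binary and $G$ permutes them, we reach $O(\nu)$ integer variables by adding $\nu^{O(1)}$ continuous variables and rows. Among reformulations that depend only on the group, the second bound is optimal up to a constant for every group, and the first is optimal in the worst case up to the factor $(\log\log\nu)^2$.

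**Keywords:** mixed-integer linear programming, symmetry, folding, permutation groups

## 1 Introduction

A linear program with a symmetry group can be solved inside the fixed space of that group. With integer variables this fails, because the average of an orbit need not be integral. This work determines how much of the reduction survives when nothing is assumed about the constraint matrix.

**Symmetry handling for linear programs.** Restriction to the fixed space is studied by Bödi, Herr and Joswig [5]. Grohe, Kersting, Mladenov and Selman [10] replace orbits by equitable partitions, which gives *LP folding*. Van der Hulst [12] extends it to reflection symmetries. Recent work on GPU implementations [6] and on empirical risk minimization [22] also concerns continuous variables.

**Symmetry handling for mixed-integer linear programs.** For a mixed-integer linear program (MILP), orbital shrinking [9] replaces each orbit of variables by its sum. This is only a relaxation. The core point method of Herr, Rehn and Schürmann [11] is exact, but its parametrization is given for products of symmetric groups and keeps the number of variables.

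The closest result is [12, Theorem 26]. Let $P$ be the linear relaxation and $\mathbb M$ the set of points satisfying the integrality constraints. That theorem folds the integer variables along parts $Q$ with signs $\lambda_w$, provided that

$$\operatorname{conv}\Big\{x\in P:\ \sum_{w\in Q}\lambda_wx_w\in\mathbb Z\text{ for all integer parts }Q\Big\}=\operatorname{conv}(P\cap\mathbb M).\tag{1}$$

Condition (1) and an efficient postsolve follow when the fibers of the aggregation are integral. This is certified by affine totally unimodular decompositions [12, Theorems 32 and 33], which were introduced in [4]. Integer variables without such a certificate remain unfolded.

Identical blocks can also be compressed in another way. Eisenbrand and Shmonin [7] bound the number of distinct block solutions that are needed, in one case by a parity argument. Piskac and Kuncak [17] combine such bounds with binary expansions of the multiplicities. We use both ideas.

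**Groups with few orbits on subsets.** Babai and Pyber [3] show that a permutation group has exponentially many orbits on subsets unless it has large alternating composition factors. Babai, Beals and Takácsi-Nagy [2] relate this number to the circuit complexity of invariant functions. Falque and Thiéry [8] describe infinite groups with few orbits by wreath products and diagonal actions. Our structure theorem belongs to this line of work. It must preserve the logarithm of the number of orbits up to a constant factor, and it must be algorithmic.

**Contribution.** We remove condition (1). Let $G$ be any group of reflection symmetries, given by generators, and let $2^\nu$ be its number of orbits on the subsets of the integer variables.

First, we compute a subgroup whose fixed space has $O(\nu\log\nu\,(\log\log\nu)^2)$ integer variables and attains every objective value of the MILP (Theorem 12). The integer variables may be unbounded. For some groups, no affine subspace of dimension $o(\nu\log\nu)$ works for all invariant programs.

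Second, for binary variables and permutation symmetries we go below what any fixed space can achieve and obtain $O(\nu)$ integer variables (Theorem 14). For every group, at least $\nu$ are necessary (Proposition 15). A logarithmic formulation [20] of a list of orbit representatives also has about $\nu$ binary variables, but its size is exponential in $\nu$. Ours is polynomial in $\nu$.

Both reductions can be applied after that of [12], so the combination is never worse. The gain can be exponential: there are programs in which (1) forces all $n$ integer variables to be kept, while we keep $O(\log n)$. We also answer the question in [12] whether (1) alone allows a polynomial-time postsolve. It does not, unless $\mathsf P=\mathsf{NP}$.

**Outline.** Section 2 reduces folding to a question on permutation groups. Section 3 folds one family of interchangeable blocks. Section 4 shows that such families account for $\nu$ up to a constant. Section 5 proves the main theorems and the lower bounds.

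## 2 Folding by a subgroup

Logarithms have base 2, and inside $O(\cdot)$ they are read as at least 1. The derived subgroup of a group $\Gamma$ is written $\Gamma'$.

### 2.1 Reflection symmetries and parity

We consider the MILP $\min\{c^\top x: x\in P\cap\mathbb M\}$ with rational data, where

$$P=\{x\in\mathbb R^W: Ax=b,\ \ell\le x\le u\},\qquad \mathbb M=\{x: x_w\in\mathbb Z\text{ for }w\in\Omega\}.$$

Here $\Omega\subseteq W$ and $n=|\Omega|\ge1$. Fix a center $\delta\in\mathbb Q^W$. A *reflection symmetry* is a map $g(x)=\delta+R(x-\delta)$ that preserves the bounds, the objective and $\mathbb M$, and satisfies $Ag(x)-b=C(Ax-b)$. Both $R$ and $C$ are signed permutation matrices, and both are part of the data of $g$. On integer variables, $g$ has the form $x_{\pi(w)}\leftarrow\pm x_w+a_w$ with $a_w\in\mathbb Z$.

Let $H$ be a group of reflection symmetries. On its fixed space, each variable is determined by a representative of its orbit, and rows in one orbit agree up to sign. A representative that $H$ maps to its own reflection is fixed at $\delta_w$. The variables of an integer orbit are integral exactly when their representative is.

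Restriction to the fixed space therefore gives a MILP with at most one variable and one row per orbit. We call it the *$H$-fold*. Its solutions are mapped back by copying values, with signs and offsets. Unlike in [12], integrality is imposed on the representative of a part and not on its sum.

A *signed group* on $\Omega$ is a permutation group on $\Omega\times\{0,1\}$ that permutes the pairs $\{w\}\times\{0,1\}$. It acts on $\{0,1\}^\Omega$, and it *projects* to a permutation group on $\Omega$. A group of reflection symmetries acts on the parities of the integer variables as a signed group.

**Definition 1.** A subgroup $H\le G'$ of a signed group $G$ is *universal* if every $z\in\{0,1\}^\Omega$ is mapped by some element of $G'$ to a vector fixed by $H$.

The use of $G'$ will be convenient for induction. The next lemma combines the minimum-norm argument of [11, Theorem 4] with the parity argument of [7].

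**Lemma 2.** *Let $G$ be a group of reflection symmetries, and let $H$ be the preimage in $G$ of a universal subgroup of its signed group. Every feasible objective value of the MILP is attained in the $H$-fold.*

*Proof.* Among the feasible points with the given value, choose $x$ closest to $\delta$. After applying an element of $G$, we may assume that $H$ fixes the parity vector of $x$. For $h\in H$, the point $(x+hx)/2$ is then feasible and has the same value. It is strictly closer to $\delta$ unless $hx=x$. ∎

### 2.2 Permutation groups

For a permutation group $\Gamma$, let $N(\Gamma)$ be the number of orbits on subsets, and put $\nu(\Gamma)=\log N(\Gamma)$. For signed groups and groups of reflection symmetries, these symbols refer to the projection to $\Omega$. We write $\Gamma^X$ for the group induced on an invariant set $X$.

The number $N(\Gamma)$ exceeds the degree of $\Gamma$. For $\Delta\le\Gamma$ and disjoint $\Gamma$-invariant sets $X_i$,

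$$\nu(\Gamma)\le\nu(\Delta)\le\nu(\Gamma)+\log[\Gamma:\Delta],\qquad \sum_i\nu(\Gamma^{X_i})\le\nu(\Gamma).\tag{2}$$

A group of degree $k\ge7$ is a *giant* if it contains $\mathrm{Alt}(k)$. A normal subgroup of a giant is trivial or a giant. A surjective homomorphism between giants is an isomorphism, induced by a unique bijection of their domains. By Maróti [16, Corollary 1.1], a primitive group of degree $k$ that does not contain $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$.

Orders, block systems, pointwise stabilizers, kernels and preimages under actions, normal closures and derived subgroups are computable in polynomial time [19]. We also need a form of Schmalz's ladder method [18].

**Lemma 3.** *Given $K\le\mathrm{Sym}(D)$ and an integer $\sigma$, in time polynomial in $|D|$ and $\sigma$ one can either decide that $N(K)>\sigma$ or list representatives of all orbits on subsets. In the latter case, the representative of any subset can be found in such time.*

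*Proof.* We proceed by cardinality. At level $j$ we know the representatives of size at most $j$ and their stabilizers. For each representative $X$ of size less than $j$ and each $p\notin X$, we also store an element mapping $X\cup\{p\}$ to its representative. Adding points one at a time then maps any $j$-set to its representative.

Let $X,Y$ be $(j+1)$-sets and fix $p\in Y$. An element mapping $X$ to $Y$ sends some $q\in X$ to $p$. For each $q$, map $X\setminus\{q\}$ and $Y\setminus\{p\}$ to their representatives. If these agree, test whether the images of $q$ and $p$ lie in one orbit of the stored stabilizer. This decides equivalence and finds a witness for each possible $q$.

For $X=Y$, these witnesses and the stabilizer of $(Y\setminus\{p\},p)$ generate the stabilizer of $Y$. Every orbit on $(j+1)$-sets contains a one-point extension of a representative, so we can build level $j+1$. We stop if more than $\sigma$ representatives appear. ∎

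## 3 Bundles of interchangeable blocks

### 3.1 The structure of a bundle

Let $B_1,\dots,B_k$ be disjoint sets of equal size, called *blocks*. A *rotation* is a permutation of order 3 that permutes three blocks cyclically and fixes all other points. For a bijection $\alpha:B_i\to B_j$ with $i\ne j$, let $t_\alpha$ be the involution exchanging these two blocks by $\alpha$.

**Lemma 4.** *Let $g$ and $h$ permute the blocks. Suppose they are supported on two families of blocks that share only $B_i$, and that both move $B_i$. Let $\alpha_1,\alpha_2$ be their restrictions to $B_i$. Then $ghg^{-1}h^{-1}=t_{\alpha_2}t_{\alpha_1}$, which is a rotation.*

*Proof.* The maps $g$ and $t_{\alpha_1}$ agree on the support of $h$, so $ghg^{-1}=t_{\alpha_1}ht_{\alpha_1}$. Likewise $ht_{\alpha_1}h^{-1}=t_{\alpha_2}t_{\alpha_1}t_{\alpha_2}$. The commutator is thus $(t_{\alpha_1}t_{\alpha_2})^2=t_{\alpha_2}t_{\alpha_1}$. ∎

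**Definition 5.** A *bundle* of $G\le\mathrm{Sym}(\Omega)$ is a family $\mathcal B$ of $k\ge8$ blocks of size $d$, with union $S$ (its *support*), such that:

1. each $g\in G$ satisfies $g\mathcal B=\mathcal B$ or $gS\cap S=\emptyset$;
2. the stabilizer $G_{\mathcal B}$ induces a giant on the blocks and contains a rotation.

Let $M$ be the group generated by all rotations of $\mathcal B$ in $G$. Let $K$ and $\hat K$ be the groups induced on $B_1$ by its stabilizers in $M$ and in $G_{\mathcal B}$, respectively.

The columns of an orbitope [13] form a bundle with trivial $K$. In general, the blocks have symmetries of their own.

**Proposition 6.** *The blocks can be identified with $D=B_1$ so that, in wreath product notation,*

$$M=\{(a_1,\dots,a_k;\pi):\ a_i\in K,\ a_1\cdots a_k\in K',\ \pi\in\mathrm{Alt}(k)\}.\tag{3}$$

*The group $M$ is perfect and is the normal closure in $G_{\mathcal B}$ of any one rotation. Moreover, $[G_{\mathcal B}^S:M]\le2[\hat K:K']$, and every element of $G$ supported on $B_1$ lies in $K$.*

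*Proof.* Call a bijection between two blocks *good* if it is the restriction of a rotation in $G$. By conjugation, rotations exist on all triples of blocks. The third block of a rotation that restricts to a given good bijection can be chosen freely: conjugate by a rotation that avoids the first two blocks.

Hence Lemma 4 gives $t_{\alpha_2}t_{\alpha_1}\in M$ for good bijections whose pairs of blocks share exactly one block. Any two good bijections are related in this way to a third, so the same holds for all of them. Conversely, each rotation is such a product with one shared block, and hence a commutator of rotations. So $M$ is perfect. It consists of those elements of $M^+=\langle t_\alpha:\alpha\text{ good}\rangle$ that permute the blocks evenly.

Identify the blocks by good bijections $B_1\to B_i$. Then $M^+$ contains the group $\mathrm{Sym}(k)$ of plain block permutations. Every good bijection becomes a permutation $a$ of $D$. Let $K_0$ be the group they generate, and let $e_{ij}(a)$ act as $a$ on $B_i$ and as $a^{-1}$ on $B_j$. Then $M^+$ is generated by $\mathrm{Sym}(k)$ and the $e_{ij}(a)$ with $a$ good.

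The commutator of $e_{12}(a_1)$ and $e_{13}(a_2)$ acts as $[a_1,a_2]$ on $B_1$ and trivially elsewhere. Taking conjugates gives $(K_0')^k\le M^+$. Modulo this subgroup, the $e_{ij}(a)$ generate exactly the tuples with product 1. This proves (3) and $K_0=K$.

Let $Y$ be the normal closure of one rotation. It induces $\mathrm{Alt}(k)$ on the blocks. Any two rotations commute modulo $Y$, since one has a $Y$-conjugate whose support avoids the other. As $M$ is perfect, $Y=M$.

Finally, let $g\in G_{\mathcal B}$ act on $S$ as $(g_1,\dots,g_k;\pi)$. It normalizes $M^+$, and hence so does $(g_1,\dots,g_k;1)$. Conjugating the plain transpositions and the $e_{ij}(a)$ shows that all $g_i$ normalize $K$ and lie in one coset of $K$. Multiplying $g$ by an element of $M$ so that it fixes $B_1$ shows that this coset lies in $\hat K$. Thus $|G_{\mathcal B}^S|\le k!\,|\hat K|\,|K|^{k-1}$, which gives the index bound. If $g$ is supported on $B_1$, then $g_2=1$ and so $g_1\in K$. ∎

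We associate three numbers with a bundle:

$$s=N(K),\qquad \beta=\log\binom{k+s-1}{k},\qquad e=1+\log[\hat K:K'].$$

We call $\beta$ its *weight* and $e$ its *excess*. The multiset of $K$-orbits that a subset shows on the blocks is invariant under $M$. With (2), this gives

$$\nu(M^S)\ge\beta,\qquad \nu(G_{\mathcal B}^S)\ge\beta-e.\tag{4}$$

We also use $s>d$ and the elementary bounds

$$\beta\ge\min(k,s-1),\qquad \beta\ge(s-1)\log\frac ks,\qquad \beta\ge k\log\frac sk,\qquad \beta\ge\log s.\tag{5}$$

### 3.2 Folding a bundle

Let $\tilde G$ be a signed group and $\mathcal B$ a bundle of its projection. The kernel of the projection has exponent at most 2. So the fourth power of any preimage of a rotation has order 3, and it fixes both elements of each pair that it preserves.

Consequently, the sets $B_i\times\{0,1\}$ form a bundle of $\tilde G$. Its groups $\tilde M$ and $\tilde K$ project onto $M$ and $K$. We call the orbits of $\tilde K$ on $\{0,1\}^D$ *types*. An element of $\tilde K$ fixes either no vector or as many vectors as its projection does. By Burnside's lemma, there are at most $s$ types.

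**Lemma 7.** *Let $H_0$ be a universal subgroup of $\tilde K$ with $f_0$ orbits on $D$. There is a group $H_{\mathcal B}\le\tilde M$ with $O(\beta f_0)$ orbits on $S$ such that every $z\in\{0,1\}^S$ is mapped by an element of $\tilde M$ to a vector fixed by $H_{\mathcal B}$.*

*Proof.* Divide the first $k-1$ blocks into *batches*: while $r>0$ blocks remain, the next batch takes $\lceil r/s\rceil$ of them. The last block forms a batch by itself. If $s\ge k-1$, all $k$ batches are single blocks. Otherwise there are at most $s\ln(k/s)+s+2$ batches. By (5), their number is $O(\beta)$ in both cases.

Let $H_{\mathcal B}$ be generated by a copy of $H_0$ on each block and by the even permutations of the blocks within each batch. It lies in $\tilde M$ by (3), and it has at most $2f_0$ orbits per batch.

Choose an $H_0$-fixed representative of each type. By (3), an element of $\tilde M$ turns the first $k-1$ blocks of $z$ into representatives. An element of $\tilde K'$ then makes the last block $H_0$-fixed.

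Among any $r$ blocks, some type occurs at least $\lceil r/s\rceil$ times. So we can fill the batches greedily, each with blocks of one type. If $s\ge k-1$, no reordering is needed. Otherwise two of the first $k-1$ blocks are equal, so the reordering can be taken to be even. ∎

**Example 8.** Take the generalized assignment problem after identical items have been folded as in [12], with $d$ classes of items and $k\ge8$ identical knapsacks. Condition (1) does not in general allow the knapsacks to be folded. For $G=\mathrm{Sym}(k)$, they form a bundle with $s=2^d$. Lemmas 2 and 7 give an exact model with $O(2^d\log k)$ knapsacks, each counted with a fixed multiplicity.

## 4 Detecting bundles

Let $G\le\mathrm{Sym}(\Omega)$ have degree $n$. A bundle is *compact* if

$$e\le\beta/4\qquad\text{and}\qquad s\le(k\log n)^{20}.$$

We search for compact bundles by descending through normal subgroups of $G$. Each step either finds a new bundle or has small index compared with the number of orbits on subsets.

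Fix a structure forest of $G$, as in [15]. This is a $G$-invariant laminar family of subsets of $\Omega$, called *nodes*. Its roots are the orbits and its leaves are the points. The stabilizer of each inner node induces a primitive group on the children of that node.

A *packing* is a $G$-invariant set of compact bundles $\mathcal B_j$ with disjoint supports $S_j$. We require each $S_j$ to be a union of nodes that have $k_j$ children, one in each block. These nodes are the *cells* of $\mathcal B_j$. Each point outside the supports is also a cell. The group $M_j$ fixes every cell, because each of its rotations fixes a point of every cell.

An *upper node* is a node that is a union of cells, and $t(X)$ is the number of cells in an upper node $X$.

### 4.1 The algorithm

We start with the empty packing. Let $\tau_*$ be a sufficiently large absolute constant, and put

$$\tau_0=n,\qquad L_i=\lceil\log\tau_i\rceil,\qquad \tau_{i+1}=L_i^{6000}.$$

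Stage $i$ is carried out as long as $\tau_i\ge\tau_*$. Its input is a group $\Gamma_i\trianglelefteq G$ and a $G$-invariant partition $\mathcal R_i$ of $\Omega$ into upper nodes with at most $\tau_i$ cells each. The group $\Gamma_i$ contains all $M_j$ and fixes each node of $\mathcal R_i$. Initially $\Gamma_0=G$ and $\mathcal R_0$ consists of the roots. Within a stage we write $L=L_i$ and $\kappa=L^{100}$.

**Step 1: mark nodes.** An upper node is *broad* if it is not a cell and has at least $\kappa$ children. It is *tall* if it has at least $2\kappa^2L^2$ cells. Among the broad or tall nodes contained in nodes of $\mathcal R_i$, *mark* the minimal ones. By transitivity, each node of $\mathcal R_i$ is either partitioned by marked nodes or contains no broad or tall node.

**Step 2: pass to a subgroup.** Call $\mathcal B_j$ *heavy* if $\beta_j\ge L^2$. Let $E$ consist of the elements of $\Gamma_i$ that

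- fix every marked node;
- fix the children of every marked broad node whose primitive group is not a giant;
- act on the support of every heavy bundle $\mathcal B_j$ as an element of $M_j$.

Then $E\trianglelefteq G$, and $E$ contains all $M_j$. On the children of a marked broad node, $E$ acts trivially or as a giant.

**Step 3: form classes.** Divide the marked broad nodes with giant action into *classes*, according to the kernel of that action. The $m$ nodes of a class have the same number $k$ of children, with $\kappa\le k\le2^L$. Their children are matched by unique $E$-equivariant bijections. The unions of matched children are the $k$ *blocks* of the class, each with the same number $q$ of cells. Since $G$ permutes the classes and respects the matchings, the blocks satisfy the first condition of Definition 5.

A class has

- type (a) if $q>k^{1/25}$ and $m\ge L^2$;
- type (b) if $q>k^{1/25}$ and $m<L^2$;
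- type (c) if $q\le k^{1/25}$.

**Step 4: restart or descend.** If some class of type (c) is a compact bundle, add its $G$-images to the packing, delete the bundles inside them, and restart at stage 0.

Otherwise, let $\Gamma_{i+1}$ be the subgroup of $E$ fixing all blocks of all classes of types (a) and (c). To obtain $\mathcal R_{i+1}$, first split the nodes of $\mathcal R_i$ into marked nodes where possible. Then split each marked broad node into its children, unless it lies in a class of type (b).

Children of marked nodes are not tall. So a class of type (b) has $q<2L^{204}$, and it has $kq<q^{26}\le L^{6000}$ cells. Every other node of $\mathcal R_{i+1}$ has fewer than $2\kappa^3L^2$ cells. Thus the input conditions hold for stage $i+1$.

### 4.2 Analysis

The first lemma shows that a restart produces a packing with fewer cells.

**Lemma 9.** *A class of type (c) is a bundle with $e\le\beta/4$. Every bundle of the packing that meets its support $S$ lies within one of its blocks.*

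*Proof.* The kernel of any other class induces a giant on our blocks. Otherwise it would act trivially, giving a surjection between giants and hence equal kernels. If two normal subgroups of $E$ induce giants, so does their intersection, which contains their commutator subgroup. Therefore the intersection $Y$ of the kernels of all other classes induces a giant on our blocks. (If there is no other class, take $Y=E$.)

We shrink $Y$ using the following observation. If a group induces a giant of degree $p$, then so does every normal subgroup of index less than $p!/2$.

Each cell outside $S$ lies in a $Y$-fixed node that contains no broad node. Working downwards, we fix the children of one upper node at a time. Each step has index at most $(\kappa-1)!<k!/2$. So we may assume that $Y$ fixes every cell outside $S$.

Now take any set $J$ of $\lfloor k/2\rfloor$ blocks, with union $S_J$. Replace $Y$ by the subgroup fixing each block outside $J$. This subgroup induces a giant on $J$. Fix the cells of the blocks outside $J$, one block at a time, at index at most $q!$ each.

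The resulting group preserves each bundle $\mathcal B_j$ that has a cell outside $S_J$. For each such bundle in turn, pass to the subgroup acting on $S_j$ within $M_j$. This changes nothing if $\mathcal B_j$ is heavy, and otherwise has index at most $2^{e_j}\le2^{L^2}$. All these indices are less than $|J|!/2$, so the final group $Y$ still induces a giant on $J$.

This group fixes all cells of the bundles just treated, but it fixes no cell in $S_J$. Hence no bundle has cells both inside and outside $S_J$. Since $J$ was arbitrary, the second claim follows.

Multiplying the elements of $Y$ by elements of the groups $M_j$ cancels their action outside $S_J$. So the elements of $E$ supported on $S_J$ induce a giant on $J$. Apply this to two sets $J$ that share exactly one block. Lemma 4 yields a rotation, so the class is a bundle.

It remains to bound $e$. At most $q$ bundles of the packing lie in $B_1$. None is heavy, since $E$ moves their cells. Their groups $M_j$ are perfect and lie in $K$ by Proposition 6, so they lie in $K'$. Their product has index at most $q!\,2^{qL^2}$ in $\hat K$. Therefore

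$$e\le1+q\log q+qL^2\le3k^{2/25}.$$

If $s>k^{1/10}$, then $\beta\ge k^{1/10}-1\ge4e$, as $k$ is large. If $s\le k^{1/10}$, then (5) and $d<s$ give $\beta\ge0.9\,d\log k$. In that case

$$e\le1+\log d!\le1+0.1\,d\log k\le\beta/4.\qquad\blacksquare$$

**Lemma 10.** *Suppose stage $i$ does not restart. Let $h_i$ be the total weight of the bundles that are heavy at stage $i$ and at no earlier stage of the current run. Then*

$$\log[\Gamma_i:\Gamma_{i+1}]\le\frac{h_i}3+\varepsilon_i\,\nu(\Gamma_{i+1}),\qquad \varepsilon_i=\frac2{L}+\frac{L}{7(L+\log\log n)}.$$

*Proof.* The $\Gamma_i$-orbit of a marked node or of a bundle has size at most $\tau_i\le2^L$. So a newly heavy bundle contributes at most $L+e_j\le\beta_j/3$ to the logarithm of the index. Bundles that were heavy earlier contribute nothing.

We charge the remaining contributions, as *costs*, to the disjoint $\Gamma_{i+1}$-invariant sets $X$ in the table below. The *gain* of $X$ is $\nu(\Gamma_{i+1}^X)$.

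| set $X$ | cost at most | gain at least |
|---|---|---|
| marked node, not broad | $L$ | $L^2$ |
| marked broad node in no class, with $k$ children | $L+\log(50k^{\sqrt k})$ | $k$ |
| support of a class of type (a) | $mL+kL$ | $mk$ |
| support of a class of type (b) | $L^3$ | $L^4$ |
| support of a class of type (c) | $2k\log k$ | $14k(\log k+\log\log n)$ |

Fixing a marked node costs at most $L$, and fixing the blocks of a class costs at most $\log k!$. Together with Maróti's bound, this gives the costs. We now verify the gains.

In the first row, $X$ is tall and contains no broad node. For an upper node $Z\subseteq X$, let $\mu(Z)$ count the sets of cells in $Z$ up to automorphisms of the tree of upper nodes in $Z$. Then $\mu(Z)>t(Z)$. If $Z$ is not a cell and has $p<\kappa$ children, one of which is $Z_1$, then $\mu(Z)\ge\mu(Z_1)^p/p!$. Since $p!\le\kappa^{p-1}$,

$$\mu(Z)/\kappa\ge(\mu(Z_1)/\kappa)^p.$$

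Take a minimal $Z$ with $t(Z)\ge2\kappa$. It has $t(Z)<2\kappa^2$ and $\mu(Z)/\kappa\ge2$. Iterating the inequality upwards gives $\log\mu(X)\ge t(X)/t(Z)\ge L^2$. The gain is at least $\log\mu(X)$, because $\Gamma_{i+1}$ acts by tree automorphisms.

In the second and third rows all children are fixed, and each contributes at least 1.

In the fourth row, consider unions of cells. The multiset of the numbers of chosen cells in the blocks is an invariant. So the gain is at least $\log\binom{k+q}{k}\ge\min(k,q)\ge L^4$.

In the last row, the class is a bundle with $e\le\beta/4$ that is not compact. Hence $s>(k\log n)^{20}$. By (4) and (5), the gain is at least $\frac34k\log(s/k)$, which gives the entry.

In each row the cost is at most $\varepsilon_i$ times the gain, since $L^{100}\le k\le2^L$. By (2), the gains sum to at most $\nu(\Gamma_{i+1})$. ∎

**Theorem 11.** *Given generators of $G\le\mathrm{Sym}(\Omega)$, one can compute in polynomial time compact bundles $\mathcal B_j$ with disjoint supports, leaving $r$ points uncovered, such that*

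$$r+\sum_j\beta_j=O(\nu(G))\qquad\text{and}\qquad\log\Big[G:\prod_jM_j\Big]=O(\nu(G)).$$

*In particular, $N(G')\le N(G)^{O(1)}$.*

*Proof.* If $n<\tau_*$, the empty packing suffices. Otherwise, run the algorithm. Each restart reduces the number of cells, so there are at most $n$ restarts.

All groups in a stage are computable in polynomial time. In particular, the subgroup acting on $S_j$ within $M_j$ is the product of $M_j$ and a pointwise stabilizer. For a class of type (c), the proof of Lemma 9 gives a rotation from two pointwise stabilizers. Proposition 6 then gives $M$ and $K$, and Lemma 3 tests compactness.

Consider the last run, and let $\Gamma_*$ be its final group. For $\tau_*$ large enough, $L_{i+1}\le L_i/2$ after every stage, and $L_2\le\frac12\log\log n$ if stage 2 occurs. Hence

$$\sum_i\frac{L_i}{L_i+\log\log n}\le3\qquad\text{and}\qquad\sum_i\varepsilon_i\le0.45.$$

The group $\Gamma_*$ acts as $M_j$ on the support of each bundle that became heavy. So $\sum_ih_i\le\nu(\Gamma_*)$ by (2) and (4). Also $\nu(\Gamma_{i+1})\le\nu(\Gamma_*)$. Summing Lemma 10 gives

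$$\log[G:\Gamma_*]\le\tfrac45\,\nu(\Gamma_*).$$

By (2), it follows that $\nu(\Gamma_*)\le5\nu(G)$.

Each node of the final partition is $\Gamma_*$-invariant and has fewer than $\tau_*$ cells. So the total number $t$ of cells is at most $\tau_*\nu(\Gamma_*)$. A bundle that never became heavy has weight less than $\tau_*$. This proves the first bound.

Fixing all cells has index at most $\tau_*^t$ in $\Gamma_*$. Passing from there to $\prod_jM_j$ has index at most $\prod_j2^{e_j}$, where $e_j\le\beta_j/4$. This proves the second bound. The last claim follows from (2), as $\prod_jM_j\le G'$. ∎

## 5 Dimension reduction for mixed-integer linear programs

### 5.1 General integer variables

**Theorem 12.** *Let a MILP and generators of a group $G$ of its reflection symmetries be given, and put $\nu=\nu(G)$. One can compute in polynomial time a subgroup $H\le G$ such that the $H$-fold has*

$$O\big(\nu\log\nu\,(\log\log\nu)^2\big)$$

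*integer variables and the same set of feasible objective values as the MILP.*

*Proof.* By Lemma 2, it suffices to find a universal subgroup with this many orbits in any signed group. Apply Theorem 11 to its projection. Recursively find a universal subgroup of each $\tilde K_j$, with $f_j$ orbits. Take the product of the groups $H_{\mathcal B_j}$ from Lemma 7. It is universal, because the groups $\tilde M_j$ are perfect and have disjoint supports. The degrees of the groups $K_j$ sum to at most $n/8$, so the running time is polynomial.

The number of orbits is $r+\sum_jO(\beta_jf_j)$. By (5), $\min(k_j,s_j-1)\le\beta_j=O(\nu)$. Together with compactness and $\log n<\nu$, this gives

$$\nu(K_j)=\log s_j=O(\log\nu).\tag{6}$$

Let $F(x)$ be the largest number of orbits produced for a group with $\nu\le x$. Then $F(x)\le2^x$, and there is an absolute constant $C_1$ with

$$F(x)\le C_1x\,F(C_1\log 2x).$$

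Induction gives $F(x)=O(x^2)$. Two applications of the recurrence, followed by this estimate, give the stated bound. ∎

### 5.2 Binary variables

The factor $\log\nu$ arises because every batch spells out its own type. For binary variables it is enough to record how often each type occurs.

**Lemma 13.** *Let $G$ be a permutation group, and let $H$ be the universal subgroup constructed above. One can construct in polynomial time a Boolean circuit with $O(\nu(G))$ inputs, size polynomial in $\nu(G)$, and one output per orbit of $H$. Its outputs, read as $H$-fixed vectors, meet every orbit of $G'$ on $\{0,1\}^\Omega$.*

*Proof.* We use induction on the degree. Consider one bundle from Theorem 11. The circuit for $K$ has $O(\log s)$ inputs, so we can list all of its outputs in polynomial time. Theorem 11 applied to $K$ gives $N(K')\le s^{O(1)}$. Using Lemma 3, we extract two tables of $H_0$-fixed vectors: one with an entry for each $K$-orbit, and one with an entry for each $K'$-orbit.

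For this bundle, the new circuit reads three items:

- the index of a multiset of $k-1$ types;
- the index of an entry of the second table;
- one additional bit.

It recovers the multiplicities from the first index by lexicographic unranking with binomial coefficients. It then assigns types to the batches by a fixed greedy rule, as in Lemma 7, and looks them up in the first table. The last block receives the entry of the second table. If $s\ge k-1$, the additional bit says whether to exchange the first two blocks. Indices that are out of range are replaced by a default. Each uncovered point is copied from an input of its own.

The proof of Lemma 7 shows that $\prod_jM_j\le G'$ maps every vector to an output. The additional bit allows the reordering to be even when all types are distinct.

The number of inputs is at most $r+\sum_j(\beta_j+O(\log s_j))=O(\nu)$. The constant comes from Theorem 11 and does not depend on the induction hypothesis. The computation is polynomial in the numbers $s_j$ and $\log k_j$ and in the number of outputs. By (6), $\log n<\nu$ and Theorem 12, all of these are polynomial in $\nu$. ∎

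**Theorem 14.** *Suppose the integer variables are binary and $G$ permutes them without complementation. One can compute in polynomial time a MILP with $O(\nu(G))$ integer variables, all binary, and the same set of feasible objective values. It consists of the linear relaxation of the $H$-fold and a number of further variables and rows that is polynomial in $\nu(G)$. Its solutions are mapped back by copying.*

*Proof.* Write the circuit of Lemma 13 with AND and NOT gates. We model it in the standard way (see [21]). Its inputs are binary variables, and each gate has a continuous variable $y$. A NOT gate imposes $y=1-y_1$. An AND gate imposes

$$y\ge0,\qquad y\le y_1,\qquad y\le y_2,\qquad y\ge y_1+y_2-1.$$

Binary inputs force every gate to take its correct value. Identify the outputs with the integer variables of the $H$-fold and drop their integrality constraints. Every solution of the new program is then a solution of the $H$-fold.

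Conversely, take a solution of the original program. Some $G$-image of it has a binary part that is an output of the circuit. Averaging this image over $H$ preserves that part, feasibility and the objective value. ∎

### 5.3 Lower bounds

Both constructions depend only on the group. Among such constructions they cannot be substantially improved. Part (i) below uses the midpoint argument of Lubin, Vielma and Zadik [14].

**Proposition 15.**

*(i) Let $G\le\mathrm{Sym}(\Omega)$ be arbitrary. Let $X\subseteq\mathbb R^\Omega$ be a projection of the feasible set of a MILP with $p$ integer variables. Suppose that a $G$-invariant polytope in $[0,1]^\Omega$ meets $X$ if and only if it contains an integer point. Then $p\ge\nu(G)$.*

*(ii) Let $d\ge2$ and $k=2^{d-1}$, and let $G=\mathrm{Sym}(k)$ permute the columns of $d\times k$ matrices. Then $\nu(G)<3k$. Suppose an affine subspace $U$ contains an integer point of every $G$-invariant polytope that has one. Then $\dim U=dk=k\log 2k$.*

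*Proof.* (i) If $x\in[0,1]^\Omega$ is not binary, then $\operatorname{conv}(Gx)$ contains no integer point, so $x\notin X$. If $z$ is binary, then $X$ meets $\operatorname{conv}(Gz)$, and therefore meets $Gz$. Choose one feasible point above each orbit. If $2^p<N(G)$, two of them have integer variables of equal parities. Their midpoint is feasible and projects to a non-binary point of the cube, a contradiction.

(ii) We have $N(G)=\binom{3k-1}{k}<2^{3k}$. Let $Z$ be the $(d-1)\times k$ matrix whose columns are all binary vectors. For $a\in\mathbb Z^{d-1}$ and $h\in\mathbb Z^k$, put

$$X(a,h)=\begin{pmatrix}Z+ah^\top\\ h^\top\end{pmatrix}.$$

An integral convex combination of column permutations of $X(0,h)$ has a binary upper part. Since the columns of $Z$ are distinct, it uses only one permutation. So the convex hull of the orbit of $X(0,h)$ has no further integer points. Unimodular row operations give the same conclusion for $X(a,h)$. Hence each $X(a,h)$ lies in one of the finitely many subspaces $gU$.

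Suppose $U$ is proper. For each $g$, choose a nonzero affine function that vanishes on $gU$. The matrices $X(a,h)$ affinely span the whole space, so each function gives a nonzero polynomial in $(a,h)$. The product of these polynomials vanishes at all integer points, which is impossible. ∎

The binary matrix $X(0,0)$ has trivial stabilizer. So even for binary programs, no nontrivial subgroup of this group gives an exact fold in all cases. Theorem 14 therefore cannot be obtained from fixed spaces alone.

### 5.4 Comparison with folding by sums

The reduced problem of [12] is again a MILP, so Theorem 12 applies to it with its own symmetry group, and never adds a variable. The next example shows that the gain can be exponential.

**Example 16.** Take $n\ge3$ binary variables with $2x_i+2x_j\le3$ for all $i\ne j$, using continuous slack variables. All integer solutions satisfy $\sum_ix_i\le1$.

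Suppose a reduction in the sense of [12] places $x_i$ and $x_j$ in one part. Set both to $1/2$, a third variable to 1, and the rest to 0. This point lies in $P$, and all of its signed sums are integral. It violates $\sum_ix_i\le1$, so (1) fails. If the reduction eliminates $x_i$, setting $x_i=1/2$ and one other variable to 1 has the same effect.

Thus (1) forces all $n$ integer variables to be kept. Here $\nu=\log(n+1)$, and Theorem 14 leaves $O(\log n)$.

Our postsolve only copies values. Under (1) alone, no efficient postsolve can be expected.

**Proposition 17.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm turns every feasible solution of a reduced problem satisfying (1) into a feasible solution of the original MILP.*

*Proof.* Take a Subset Sum instance $a_1,\dots,a_p$ with target $a_0$. Use the zero objective, variables $x_1,x_2\in\{0,1\}$ and $z\in\{-1,0,1\}^p$, and the constraints

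$$x_1=x_2,\qquad -1\le2z_i-(x_1+x_2-1)\le1,\qquad \sum_ia_iz_i=a_0(x_1+x_2-1).$$

Fold only $x_1$ and $x_2$, into $y=x_1+x_2$. This is a valid reduction of the linear relaxation.

For $y=2$, the integer vectors $z$ are the solutions of the instance. For $y=0$, they are the negatives of the solutions. For $y=1$, the only integer vector is $z=0$, with $x_1=x_2=1/2$. If the instance is solvable, this last point is the midpoint of two integer solutions, so (1) holds.

Run the supposed algorithm on $(y,z)=(1,0)$ for its time bound and check the output. This decides Subset Sum. ∎

## 6 Discussion

Exact folding of integer variables does not require integral fibers. For binary programs with permutation symmetries, the number of integer variables that the group alone makes necessary is $\Theta(\nu)$. For general integer variables, the worst-case dimension of an exact fold is $\nu(\log\nu)^{1+o(1)}$. A factor $(\log\log\nu)^2$ remains between Theorem 12 and Proposition 15. We do not know whether auxiliary continuous variables can bring the general case down to $O(\nu)$ integer variables.

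The method of [12] keeps two advantages. It needs only color refinement, whereas we need generators of the group, which can be computed in quasipolynomial time [1]. It also uses the constraint matrix, so where it applies it can go below the bounds of Proposition 15.

Our results are theoretical. The constants in Theorem 11 are very large, and we have not run experiments. Lemma 7 has small constants and applies to any bundle, including the orbitopes that solvers already detect, so it is the natural part to implement first.
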